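\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\mathrm{d}}

\title{Firing rates never settle in large balanced networks\\ with plasticity-induced bistability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field theory of plastic networks assumes that, once spike traces are slow enough to be reliable, every firing rate reaches a constant value. We test this assumption in a model that retains the trace fluctuations. Neurons spike at random, in discrete time, at the rate of a leaky integrate-and-fire neuron. Each receives $K$ excitatory and inhibitory synapses that are balanced on average and have random (for instance Gaussian) strengths. The weights relax to a product of functions of the pre- and postsynaptic traces, as in Oja's rule. Initial traces are independent, and the network size is sent to infinity first. The outcome is decided by one curve, the input needed to hold a single neuron at a given rate. If this curve has positive slope and the coupling is weak, the mean-field equilibrium becomes exact as $K$ and the trace time constant $T$ grow. If the curve is folded, so that plasticity makes a neuron bistable for some inputs, the network never settles, however weak the coupling. For all large $T$ and all $K\ge T^2$, the rates change in every time window of length $e^{CT}$ by a mean-square amount that does not vanish as $T\to\infty$. At weak coupling this change decorrelates the population vector of traces. For a regularized Oja rule, the fold is present at any subthreshold external drive with small enough variance.
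\end{abstract}

\noindent\textbf{Keywords:} synaptic plasticity, spike traces, balanced networks, mean-field, drift

\section{Introduction}

Cortical neurons fire at widely different rates. Mean-field theory of leaky integrate-and-fire (LIF) networks attributes this diversity to differences in the input that each neuron receives \cite{AB,Brunel,Roxin,VR}. The theory describes an equilibrium: every neuron has one time-independent rate, and the distribution of these rates solves a self-consistency equation.

Vegu\'e, Allard and Desrosiers \cite{VAD} carried this approach over to plastic synapses. In their model the weights are driven by spike traces, which are running averages of the spike trains over a time $T$. A trace estimates a constant rate with an error of order $T^{-1/2}$. Neglecting this error, they obtained equations for the rate and weight distributions and argued that these become exact as $T\to\infty$. They left open how to account for the trace fluctuations, and whether the equilibrium is stable or unique. One feature of their equations ties these questions together. The weights onto a neuron depend on its own activity, so its rate is defined by an implicit equation, and this equation may have several solutions.

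Whether such an equilibrium is reached matters beyond the theory, since the activity of individual neurons is observed to drift over days \cite{Rule}. Several plastic network models produce drift of assemblies, receptive fields or synapses \cite{Kossio,Qin,Shao}. In unstructured networks, sustained fluctuations are known to appear at strong coupling \cite{SCS}, also with Hebbian synapses \cite{CA}, and in networks of threshold units \cite{DGZ,vVS}. Bistable units behave differently: without noise and at weak coupling, they were found to settle into one of many fixed points \cite{Stern}. Large-network limits have been derived for sparse directed graphs \cite{Metz} and for neurons with short-term plasticity \cite{CLS}. We know of no earlier result deciding whether a random plastic network comes to rest when its trace noise is small but not zero.

Here we answer this question for a balanced network built on the working hypotheses of Ref.~\cite{VAD}: neurons spike at random at the LIF rate, and weights follow a factorized trace rule. Traces start independent, and the number of neurons is infinite. Our main result, Theorem~\ref{thm:drift}, concerns the case in which the implicit equation is multivalued for some inputs. For large $T$ and in-degree $K\ge T^2$, the rates then keep changing forever, by an amount that stays bounded below as $T\to\infty$. Theorem~\ref{thm:settle} shows that the equilibrium theory is exact in the opposite case, provided that the coupling is weak. At weak coupling the two theorems cover every rule in our class except a borderline case.

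The proof of Theorem~\ref{thm:drift} has two parts. Rare trace fluctuations erase a neuron's memory of its branch, and we show that in a nearly frozen network the branch must then be fixed by a sharp threshold on the input. We next show that no pattern built up from independent initial states can satisfy such a threshold rule. The second part adapts the resampling test of Aldous and Bandyopadhyay \cite{Aldous} and the square-root growth of perturbations in threshold networks \cite{DGZ,vVS}. The first part is the main new step. It needs neither stationarity nor any computation of switching rates.

\section{The neuronal network model}

\subsection{The neuronal dynamics}

A LIF neuron with membrane time constant $\tau$, threshold $V_\theta$, reset $V_r<V_\theta$ and refractory period $\tau_r$, driven by an input of mean $\mu$ and variance $v$, fires at the rate $\phi(\mu,v)$ given by \cite{Brunel}
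\begin{equation}
\frac1{\phi(\mu,v)}=\tau_r+\tau\int_0^\infty e^{-vx^2-2\mu x}\left(e^{2V_\theta x}-e^{2V_rx}\right)\frac{\dd x}{x}.
\label{eq:phi}
\end{equation}
The function $\phi$ increases in both arguments, and $\phi(\cdot,v)$ maps $\mathbb R$ onto $(0,\bar\nu)$, where $\bar\nu=1/\tau_r$.

We divide time into bins of any fixed width smaller than $\tau_r$ and take this width as the unit of time, so that $\bar\nu<1$. There are $N$ neurons. At each integer time $t\ge0$, neuron $i$ spikes if $U_i(t)\le\nu_i(t)$, where the $U_i(t)$ are independent and uniform on $[0,1]$ and
\begin{equation}
\nu_i(t)=\phi\Big(\mu_0+\tau\sum_jw_{ij}(t)\nu_j(t-1),\ \ \sigma_0^2+\tau\sum_jw_{ij}(t)^2\nu_j(t-1)\Big).
\label{eq:rate}
\end{equation}
The sums run over the presynaptic neurons, $\mu_0$ and $\sigma_0^2>0$ describe the external drive, and $\nu_j(-1)=0$.

\subsection{The connectivity structure}

Each neuron is excitatory or inhibitory with probability $1/2$ and chooses $K$ presynaptic neurons uniformly among the others. Each connection carries a static factor $J_{ij}$, whose sign is the type of $j$ and whose amplitude is drawn from a common law. All these choices are independent. A signed factor $J$ is therefore symmetric. We assume that $\E J^2=1$ and that $J$ has a density $p$ satisfying
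\begin{equation}
P(J>x)\le C_J\,p(x)\qquad(x>0).
\label{eq:hazard}
\end{equation}
Half-normal, exponential and uniform amplitudes all qualify, and Eq.~\eqref{eq:hazard} implies exponential tails.

\subsection{The plasticity rule}

The normalized trace $r_i$ jumps by $1/T$ immediately after each spike and decays exponentially with time constant $T\ge1$. The weights obey
\begin{equation}
\frac{\dd w_{ij}}{\dd t}=-\kappa(r_i)\Big[w_{ij}-\frac{gJ_{ij}}{\sqrt K}\,a(r_j)\,b(r_i)\Big],
\label{eq:rule}
\end{equation}
where $g>0$ is the coupling strength. The initial traces are independent of each other and of everything else, with an arbitrary common law $\pi_0$ on $[0,1]$. The weights start at the values for which the bracket vanishes. Traces then stay in $[0,2]$, and in $[0,1]$ at integer times.

On $[0,2]$ we assume that $\kappa$ is continuous and positive, and that $a$ and $b$ are $C^1$ and positive except possibly at $0$. We also assume that $a$ is nondecreasing, and that $b(0)>0$ or $b'(0)>0$. The regularized Oja rule of Refs.~\cite{VAD,Oja} is
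\begin{equation}
\kappa(r)=r^2+\varepsilon,\qquad a(r)=r,\qquad b(r)=\frac r{r^2+\varepsilon},\qquad\varepsilon>0.
\label{eq:oja}
\end{equation}

\section{Mean-field formalism}

The activity of a neuron up to time $t$ depends only on its ancestors within distance $t+1$. For fixed $K$ and $t$, the ancestors of two given neurons form disjoint trees with probability tending to one as $N\to\infty$. Population averages therefore converge in probability to expectations at the root of an infinite tree in which every neuron has $K$ parents. For example,
\[
\frac1N\sum_i\big(\nu_i(t)-\nu_i(s)\big)^2\longrightarrow\|\nu(t)-\nu(s)\|^2,
\]
where $\|\cdot\|$ is the $L^2$ norm. From now on we work on this tree. Symbols without an index refer to the root, and $j=1,\dots,K$ labels its parents. Their trajectories are independent copies of the root's, and are independent of the i.i.d.\ factors $J_j$.

The letters $c,C$ denote positive constants that do not depend on $T$, $K$, $\pi_0$ or time. Times are integers unless stated otherwise.

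\subsection{The spike trace}

Subtracting its conditional mean from each spike gives
\begin{equation}
r(t)=e^{-(t-s)/T}r(s)+\frac1T\sum_{k=s}^{t-1}e^{-(t-k)/T}\nu(k)+\zeta,\qquad\|\zeta\|\le T^{-1/2},
\label{eq:trace}
\end{equation}
because $\zeta$ is a sum of martingale differences. A constant rate would thus produce a reliable trace.

The input to the root is summarized by
\[
y_t=\frac{g\tau}{\sqrt K}\sum_jJ_jX_j(t),\qquad z_t=\frac{g^2\tau}K\sum_jJ_j^2\,a(r_j(t))X_j(t),\qquad X_j(t)=a(r_j(t))\,\nu_j(t-1).
\]
Set $F(r,y,z)=\phi\big(\mu_0+b(r)y,\ \sigma_0^2+b(r)^2z\big)$. The weights relax much faster than the traces, so that, uniformly in $t$,
\begin{equation}
\nu(t)-F(r(t),y_t,z_t)\to0\quad\text{in }L^4\text{ as }T,K\to\infty
\label{eq:slaved}
\end{equation}
(section S2 of the Supplementary Information, SI).

\subsection{The response curve}

For $\nu\in(0,\bar\nu)$, let $\Upsilon_z(\nu)$ be the unique input $y$ such that $F(\nu,y,z)=\nu$. We call $\Upsilon_z$ the \emph{response curve}. It is $C^1$ in $(\nu,z)$. Bounded inputs give rates bounded away from $0$ and $\bar\nu$. Hence $\Upsilon_z$ tends to $-\infty$ at $0$ and to $+\infty$ at $\bar\nu$, uniformly for bounded $z$.

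Write $G(\nu)=\nu a(\nu)$, which is strictly increasing. For our connectivity and $K\to\infty$, the equations of Ref.~\cite{VAD} take the form
\begin{equation}
\nu=\Phi(\sqrt q\,Z,z),\qquad q=g^2\tau^2\,\E[G(\nu)^2],\qquad z=g^2\tau\,\E[a(\nu)G(\nu)],
\label{eq:mf}
\end{equation}
where $Z$ is standard normal and $\Phi(y,z)$ is some solution of $\Upsilon_z(\nu)=y$. In particular $z\le z_*:=g^2\tau\bar\nu a(\bar\nu)^2$.

We say that the response curve is \emph{folded} if for every $z\in[0,z_*]$ there are $\nu_1<\nu_2$ with $\Upsilon_z(\nu_1)>\Upsilon_z(\nu_2)$. If $\Upsilon_0'<0$ somewhere, the curve is folded for all small $g$. Oja's rule produces both folded and unfolded curves (SI, section S1).

\begin{proposition}\label{prop:oja}
Consider the rule \eqref{eq:oja}. For every $g>0$ and $\mu_0<V_\theta$, the response curve is folded for all sufficiently small $\sigma_0$. If instead $\phi(\mu_0,\sigma_0^2)=\sqrt\varepsilon$, then $\Upsilon_0'>0$ everywhere.
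\end{proposition}

\subsection{Network with an increasing response curve}

We begin with the case in which the equilibrium theory works. The proof is a contraction argument (SI, section S4).

\begin{theorem}\label{thm:settle}
Suppose that $\Upsilon_0'>0$ on $(0,\bar\nu)$ and that $g$ is small enough. Then Eq.~\eqref{eq:mf} has a unique solution. As $T,K\to\infty$, uniformly in $\pi_0$,
\[
\limsup_{s,t\to\infty}\big(\|\nu(t)-\nu(s)\|+\|r(t)-\nu(s)\|\big)\longrightarrow0,
\]
and the limit points, as $t\to\infty$, of the law of $\nu(t)$ converge weakly to the law given by Eq.~\eqref{eq:mf}.
\end{theorem}

\subsection{Network with a folded response curve}

When the curve is folded, one might expect the network to settle on some choice of branches $\Phi$. It settles on none.

\begin{theorem}\label{thm:drift}
Let $g>0$ be arbitrary and suppose that the response curve is folded. There are $c_0,C_0,T_0>0$ such that, for all $T\ge T_0$, all $K\ge T^2$, every $\pi_0$ and every $s\ge0$,
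\[
\max_{s\le t\le s+e^{C_0T}}\|\nu(t)-\nu(s)\|\ \ge\ c_0 .
\]
\end{theorem}

At weak coupling, the change cannot be reduced to a fast oscillation or to a common rescaling of all the rates (SI, section S5).

\begin{corollary}\label{cor}
Suppose that $\Upsilon_0'<0$ somewhere and that $g>0$ is small enough. There are $c_1,C_1,T_1>0$ such that, for $T\ge T_1$, $K\ge T^2$, every $\pi_0$ and every $s\ge T^3$, some $t\in[s,s+e^{C_1T}]$ satisfies
\[
\|r(t)-r(s)\|\ge c_1,\qquad\mathrm{Corr}\big(r(t),r(s)\big)\le1-c_1 .
\]
If $a$ is strictly increasing, then also $\E\sum_j(w_j(t)-w_j(s))^2\ge c_1$.
\end{corollary}

The rest of this section proves Theorem~\ref{thm:drift}. We first fix the constants. By compactness of $[0,z_*]$, the points $\nu_1,\nu_2$ can be chosen, for every $z$, in the interior of one compact interval $I\subset(0,\bar\nu)$. Choose $M>0$ and then $r_0>0$ so that, for all $z\in[0,z_*]$,
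\begin{equation}
\Upsilon_z\le M\text{ on }(0,\max I],\qquad\Upsilon_z\ge-M\text{ on }[\min I,\bar\nu),\qquad\Upsilon_z\le-M-1\text{ on }(0,2r_0].
\label{eq:M}
\end{equation}
Set $C_0=1+\log(r_0)\log(1-\bar\nu)$.

\subsection{A nearly frozen network}

Suppose that the theorem fails. Then there is a sequence of parameters $(T,K,\pi_0,s)$, with $T\to\infty$ and $K\ge T^2$, along which
\begin{equation}
\|\nu(t)-\nu(s)\|\le\epsilon\quad\text{for }s\le t\le s+e^{C_0T},\qquad\epsilon\to0.
\label{eq:frozen}
\end{equation}
We may assume $\epsilon\ge T^{-1/4}$. All limits below are taken along this sequence, and we pass to subsequences freely.

Let $t_0=s+\lceil T^2\rceil$, $t_1=s+\lfloor e^{C_0T}\rfloor$ and $W=\{t_0,\dots,t_1\}$. Define
\[
Y=\frac{g\tau}{\sqrt K}\sum_jJ_jG(\nu_j(s)),\qquad V_j(t)=X_j(t)-G(\nu_j(s)),\qquad\bar z_t=\E z_t .
\]
Equations \eqref{eq:trace} and \eqref{eq:frozen} give
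\begin{equation}
\|r(t)-\nu(s)\|+\|V_j(t)\|+\|y_t-Y\|\le C\epsilon\qquad(t\in W).
\label{eq:close}
\end{equation}
Along a subsequence, $(Y,\nu(s))$ converges in law to a pair $(Y_\infty,\nu_\infty)$, and $z_{t_1}$ converges in probability to a constant $\bar z\in[0,z_*]$. By the central limit theorem, $Y_\infty$ is centered normal with variance $q=g^2\tau^2\E[G(\nu_\infty)^2]$. Equation~\eqref{eq:slaved} at time $t_1$ gives $\nu_\infty=F(\nu_\infty,Y_\infty,\bar z)$. Hence $\nu_\infty\in(0,\bar\nu)$, $q>0$, and
\begin{equation}
Y_\infty=\Upsilon_{\bar z}(\nu_\infty).
\label{eq:limit}
\end{equation}

\subsection{Selection of the branch}

Equation~\eqref{eq:limit} does not say which branch a neuron occupies. Although $y_t-Y$ is small at each given time, it can become large somewhere in the exponentially long window $W$, and such excursions may decide the branch. We show that their net effect is nevertheless almost the same for all neurons.

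Let $A=\sqrt{\epsilon T}$. For $u\in[-A,A]^W$, consider a \emph{reference neuron} whose trace $\tilde r$ starts at $\tilde r(t_0)=1$ and which spikes at time $t$ if $\tilde U(t)\le F(\tilde r(t),u_t,\bar z_t)$. Its noise $\tilde U$ is an i.i.d.\ uniform sequence. Inequalities between vectors are understood at every $t\in W$. The following comparison is proved in section S3 of the SI.

\begin{lemma}\label{lem:comp}
There are an event $\mathcal R$, determined by the $J_j$ and the parents' trajectories, and a set $\mathcal N$ of noise sequences, both of probability tending to one, with the following properties. On $\mathcal R$,
\[
\max_{t\in W}|y_t|\le\tfrac34A,\qquad\max_{t\in W}\frac1K\sum_jV_j(t)^2\le2\epsilon .
\]
Moreover, fix $\eta>0$ and let $T$ be large. On $\mathcal R$, if $\tilde U\in\mathcal N$ agrees with the root's noise from a time $t'\in W$ on, then
\begin{enumerate}
\item[(i)] $u\ge y+\eta$ and $\tilde r(t')\ge r(t')$ imply $\tilde r(t_1)\ge r(t_1)-1/T$;
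\item[(ii)] $u\le y-\eta$ and $\tilde r(t')\le r(t')$ imply $\tilde r(t_1)\le r(t_1)+1/T$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:thr}
For every $\theta\in I$ there is a deterministic $\vartheta\in[-\infty,\infty]$ such that
\[
P(Y_\infty<\vartheta,\ \nu_\infty>\theta)=0,\qquad P(Y_\infty>\vartheta,\ 2r_0<\nu_\infty<\theta)=0 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of $u\in[-A,A]^W$ for which $P(\tilde r(t_1)>\theta)\ge1/2$. For $x\in\mathbb R^W$ put
\[
\Theta(x)=\inf_{u\in\mathcal U}\ \max_{t\in W}\,(u_t-x_t).
\]
This is the constant that must be added to $x$ for it to dominate an element of $\mathcal U$. If $\mathcal U$ is empty, put $\Theta=\vartheta_T=+\infty$ and skip the next step.

\emph{Concentration of $\Theta$.} The function $\Theta$ is $1$-Lipschitz in the maximum norm, and adding a constant to $x$ lowers $\Theta$ by that constant (compare \cite{CT}). Thus
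\[
\Theta(y)=f-Y,\qquad f=\Theta\Big(\frac{g\tau}{\sqrt K}\sum_jJ_jV_j\Big).
\]
Given the $V_j$, the Cauchy--Schwarz inequality shows that $f$ is Lipschitz in $(J_1,\dots,J_K)$ for the Euclidean norm, with squared constant
\[
\Lambda^2=g^2\tau^2\max_{t\in W}\frac1K\sum_jV_j(t)^2 .
\]
Since $\Lambda$ is bounded, Lemma~\ref{lem:comp} gives $\E\Lambda^2\to0$.

Let $f_j$ be $f$ with $J_j$ set to zero. It depends neither on $J_j$ nor on $V_j$, so the Efron--Stein inequality \cite{BLM} gives $\Var f\le\sum_j\E(f-f_j)^2$. For a Lipschitz function $h$ with $h(0)=0$, Eq.~\eqref{eq:hazard} and the symmetry of $J$ give
\[
\E h(J)^2\le2\int|h(x)h'(x)|\,P(J>|x|)\,\dd x\le2C_J\,\|h(J)\|\,\|h'(J)\| ,
\]
that is, $\E h(J)^2\le4C_J^2\,\E h'(J)^2$. Applying this to each $J_j$,
\begin{equation}
\Var f\le4C_J^2\,\E\sum_j\Big(\frac{\partial f}{\partial J_j}\Big)^2\le4C_J^2\,\E\Lambda^2\longrightarrow0 .
\label{eq:var}
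\end{equation}
With $\vartheta_T=\E f$, we conclude that $\Theta(y)-(\vartheta_T-Y)\to0$ in probability.

Now fix $\eta>0$. Let $\mathcal G$ be generated by all the randomness of the tree except the root's noise from time $t_0$ on. Then $y$, $\nu(s)$ and $\mathcal R$ are $\mathcal G$-measurable.

\emph{Below the threshold.} On $\mathcal R\cap\{\Theta(y)>\eta\}$, the vector $u=y+\eta$ lies in $[-A,A]^W$ but not in $\mathcal U$. Drive the reference neuron with $u$ and with the root's noise. Since $r(t_0)\le1$, Lemma~\ref{lem:comp}(i) shows that $r(t_1)\le\theta+1/T$ with $\mathcal G$-conditional probability at least $1/2-o(1)$. But $r(t_1)-\nu(s)\to0$ in probability. Therefore
\begin{equation}
P\big(\Theta(y)>\eta,\ \nu(s)>\theta+\eta\big)\to0 .
\label{eq:up}
\end{equation}

\emph{Above the threshold.} Let $U'$ be a new noise sequence starting at $t_0$, independent of the tree. Let $t'$ be the first time at which its preceding $h=\lceil T\log(1/r_0)\rceil$ values all exceed $\bar\nu$. A given run of $h$ values has this property with probability $(1-\bar\nu)^h\ge ce^{-(C_0-1)T}$, so $P(t'\le t_1)\to1$. Let $\tilde U$ follow $U'$ before $t'$ and the root's noise from $t'$ on. Then $\tilde U$ is i.i.d.\ uniform and independent of $\mathcal G$. The reference neuron is silent during the run, so $\tilde r(t')\le r_0$ whatever its input.

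On $\mathcal R\cap\{\Theta(y)<-\eta\}$ there is $u\in\mathcal U$ with $u\le y-\eta$. By Lemma~\ref{lem:comp}(ii), with conditional probability at least $1/2-o(1)$, we have $t'\le t_1$ and either $r(t')<r_0$ or $r(t_1)>\theta-1/T$. Since $t'$ is independent of the tree, Eq.~\eqref{eq:close} holds at the time $\min(t',t_1)$ as well as at $t_1$. Therefore
\begin{equation}
P\big(\Theta(y)<-\eta,\ 2r_0<\nu(s)<\theta-\eta\big)\to0 .
\label{eq:down}
\end{equation}
Let $\vartheta$ be a limit point of $\vartheta_T$. The lemma follows from Eqs.~\eqref{eq:up} and \eqref{eq:down} by the portmanteau theorem for open sets, on letting $\eta\to0$.
\end{proof}

We now use the fold. Take $\nu_1<\theta<\nu_2$ in the interior of $I$ with $\Upsilon_{\bar z}(\nu_1)>\Upsilon_{\bar z}(\nu_2)$, and let $\vartheta$ be given by Lemma~\ref{lem:thr}. Either $\vartheta>\Upsilon_{\bar z}(\nu_2)$ or $\vartheta<\Upsilon_{\bar z}(\nu_1)$. By Eq.~\eqref{eq:limit}, the law of $\nu_\infty$ gives no mass to a neighborhood of $\nu_2$ in the first case, or of $\nu_1$ in the second. It thus has a gap $(\theta_-,\theta_+)\subset I$.

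Apply Lemma~\ref{lem:thr} again, at the midpoint of the gap, and call the threshold $y_c$. By Eqs.~\eqref{eq:M} and \eqref{eq:limit}, $Y_\infty>M$ forces $\nu_\infty>\max I$, while $-M-1<Y_\infty<-M$ forces $2r_0<\nu_\infty<\min I$. As $Y_\infty$ has full support, $|y_c|\le M$. In particular $Y_\infty>y_c$ excludes $\nu_\infty\le2r_0$. Hence, almost surely,
\begin{equation}
Y_\infty<y_c\ \Longrightarrow\ \nu_\infty\le\theta_-,\qquad\quad Y_\infty>y_c\ \Longrightarrow\ \nu_\infty\ge\theta_+ .
\label{eq:jump}
\end{equation}

\subsection{Sensitivity to distant neurons}

It remains to show that Eq.~\eqref{eq:jump} is impossible. Resample independently the initial trace, the noise and the incoming factors $J$ of every neuron at depth at least $n$, the root having depth $0$. Let $\nu^{(n)}(s)$ be the root's rate in the resampled tree, and set
\[
D_n=\big\|G(\nu(s))-G(\nu^{(n)}(s))\big\|^2 .
\]
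We have $D_n=0$ for $n>s+1$, whereas $D_0\to2\Var\,G(\nu_\infty)>0$.

Let $n$ vary arbitrarily along our sequence, with $D_n\to D>0$. In the tree resampled from depth $n+1$, the variable $Y$ becomes
\[
Y'=\frac{g\tau}{\sqrt K}\sum_jJ_jG\big(\nu_j^{(n)}(s)\big).
\]
The pair $(Y',\nu^{(n+1)}(s))$ has the same law as $(Y,\nu(s))$, so both satisfy Eq.~\eqref{eq:jump} in the limit. By the central limit theorem, $(Y,Y')$ converges to $(S+H,S-H)$, where $S$ and $H$ are independent centered normals with
\[
\Var H=g^2\tau^2D/4,\qquad\Var S=q-\Var H .
\]
Since $G\ge0$, the covariance of $Y$ and $Y'$ is nonnegative, and so $q/2\le\Var S\le q$. The density of $S$ is thus bounded below on bounded sets, uniformly in $D$. It follows that
\begin{equation}
\liminf D_{n+1}\ge\big(G(\theta_+)-G(\theta_-)\big)^2\,P(|S-y_c|<H)\ge c_*\sqrt D,
\label{eq:sqrt}
\end{equation}
where $c_*>0$ depends neither on $D$ nor on the choice of $n$.

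Fix $0<D_*<\min\{c_*^2,\ 2\Var\,G(\nu_\infty)\}$. For each large $T$, let $n$ be the last index with $D_n\ge D_*$. Then $D\ge D_*$ and $D_{n+1}<D_*$, so Eq.~\eqref{eq:sqrt} gives $D_*\ge c_*\sqrt{D_*}>D_*$. This contradiction proves Theorem~\ref{thm:drift}. \qed

\section{Discussion}

A slow trace measures a constant rate accurately, but this does not imply that a network with slow traces has constant rates. At weak coupling, the implication holds when the response curve has positive slope and fails when the slope is negative anywhere. Only curves whose minimal slope is zero are left undecided. In the folded case, no choice of the branch $\Phi$ in Eq.~\eqref{eq:mf} describes a state in which the network stays.

The trace noise enters the proof only by erasing the history of each neuron. The lower bound on the drift comes from the recurrent network, through Eq.~\eqref{eq:sqrt}: a change in a fraction $D$ of the neurons moves the inputs by about $\sqrt D$, which carries a fraction of order $\sqrt D$ across the threshold. This is why the bound survives as the noise vanishes. No rewiring, changing stimulus or synaptic noise is needed.

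The results have several limitations. Spikes are drawn at the LIF rate, in line with the hypotheses of Ref.~\cite{VAD}, and we have not treated the membrane dynamics itself. The limit $N\to\infty$ comes first and the initial traces are independent. We therefore say nothing about a fixed finite network at arbitrarily late times, or about initial states tailored to the graph. The constant $c_0$ is not explicit, and it may be very small when few neurons receive inputs near the fold. The condition $K\ge T^2$ excludes the parameters simulated in Ref.~\cite{VAD}, so there is no conflict with those simulations.

Three questions remain open. We do not know whether a large but fixed $K$ suffices as $T\to\infty$. We bound the time scale of the drift only from above, although we expect it to be exponential in $T$ at weak coupling. Finally, the distribution of rates may converge even though individual rates do not, and it would be useful to find the equation that then replaces Eq.~\eqref{eq:mf}.

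\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large Supplementary Information}\end{center}

\section{S1. The transfer function and the response curve}

We need two properties of the partial derivatives of $\phi$. Uniformly for $v$ in a compact subset of $(0,\infty)$,
\begin{equation}
0\le\phi_v\le C(1+|\mu|)\,\phi_\mu,\qquad|\mu|\,\phi_\mu\to0\ \text{ as }|\mu|\to\infty .
\label{eq:phibounds}
\end{equation}
In particular, both derivatives are bounded.

Let $m(x)=e^{-vx^2-2\mu x}(e^{2V_\theta x}-e^{2V_rx})$, and let $\langle\cdot\rangle$ denote the average with weight $m$ on $(0,\infty)$. Then $\phi_\mu=2\tau\phi^2\int m$ and $\phi_v=\langle x\rangle\phi_\mu/2$. We have $xm'/m\le1+2(V_\theta-\mu)x-2vx^2$ and $\int(xm)'=0$. Hence
\[
v\langle x\rangle^2\le v\langle x^2\rangle\le1+|V_\theta-\mu|\langle x\rangle,
\]
so $\langle x\rangle\le C(1+|\mu|)$. This proves the first bound.

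Jensen's inequality gives $\int m\le\langle x\rangle\int m/x$, so $\phi_\mu\le2\langle x\rangle\phi$. As $\mu\to-\infty$, $\phi$ decays at least exponentially, as is seen by restricting Eq.~\eqref{eq:phi} to $1\le x\le2$. For $\mu>V_\theta$ we have $m(x)\le2(V_\theta-V_r)xe^{-2(\mu-V_\theta)x}$. Thus $\phi_\mu=O(\mu^{-2})$ and $\phi\to\bar\nu$ as $\mu\to+\infty$, uniformly in all $v>0$. This completes the proof of Eq.~\eqref{eq:phibounds}.

\begin{proof}[Proof of Proposition~\ref{prop:oja}]
Let $\mu_1=(\mu_0+V_\theta)/2$, let $\sigma_0\to0$, and take $\nu_1=\sigma_0$ and $\nu_2=\bar\nu/2$. For $z\le z_*$, the variance $v=\sigma_0^2+b(\nu_1)^2z$ is at most $C\sigma_0^2$. Restricting Eq.~\eqref{eq:phi} to $1/\sigma_0\le x\le2/\sigma_0$ gives $\phi(\mu_1,v)\le Ce^{-c/\sigma_0}<\nu_1$. Hence $\Upsilon_z(\nu_1)>(\mu_1-\mu_0)/b(\nu_1)\to\infty$. Meanwhile $\Upsilon_z(\nu_2)$ stays bounded above, because $\phi\to\bar\nu$ uniformly in $v$. The curve is therefore folded.

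For the second claim, let $\psi$ be the inverse of $\phi(\cdot,\sigma_0^2)$. Then $\Upsilon_0=(\psi-\mu_0)/b$ and $b^2\Upsilon_0'=\psi'b-(\psi-\mu_0)b'$. If $\psi(\sqrt\varepsilon)=\mu_0$, then $(\psi-\mu_0)b'\le0$ everywhere, and so $\Upsilon_0'>0$.
\end{proof}

\section{S2. The lag of the synaptic weights}

Let $\xi_j$ be i.i.d.\ variables, independent of the $J_j$, with $|\xi_j|\le C$ and $\|\xi_j\|\le\delta$. Since $J$ is symmetric with exponential tails, expanding the exponential gives
\begin{equation}
\E\exp\Big(\frac\lambda{\sqrt K}\sum_jJ_j\xi_j\Big)\le e^{C\delta^2\lambda^2}\qquad(|\lambda|\le c\sqrt K).
\label{eq:mgf}
\end{equation}

Extend the traces to negative times by their initial values. For real $x\ge0$, every trace satisfies $|r(t)-r(t-x)|\le C(1+x)/T$. Solving Eq.~\eqref{eq:rule},
\[
w_j(t)=\frac{gJ_j}{\sqrt K}\int_0^\infty k(x)\,a(r_j(t-x))\,b(r(t-x))\,\dd x .
\]
Here $k$ is a probability density that does not depend on $j$, and $k(x)\le Ce^{-2\beta x}$ for a constant $\beta>0$. In particular,
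\begin{equation}
w_j(t)=\frac{gJ_j}{\sqrt K}\big[a(r_j(t))\,b(r(t))+O(1/T)\big].
\label{eq:w}
\end{equation}
Define
\[
d_t(x)=\frac{T}{(1+x)\sqrt K}\sum_jJ_j\big[a(r_j(t-x))-a(r_j(t))\big]\nu_j(t-1),\qquad L_t=\int_0^\infty\beta e^{-\beta x}|d_t(x)|\,\dd x .
\]
Equation~\eqref{eq:mgf} and Jensen's inequality give $\E e^{\lambda L_t}\le2e^{C\lambda^2}$ for $0\le\lambda\le c\sqrt K$.

Let $\mu(t)$ and $v(t)$ be the two arguments of $\phi$ in Eq.~\eqref{eq:rate}. Then
\[
\mu(t)-\mu_0=\int_0^\infty k(x)\,b(r(t-x))\Big[y_t+\frac{g\tau(1+x)}Td_t(x)\Big]\dd x .
\]
Writing $b_t=b(r(t))$ and using Eq.~\eqref{eq:w} for the variance, we obtain
\begin{equation}
\begin{aligned}
|\mu(t)-\mu_0-b_ty_t|&\le\frac CT\Big[|y_t|+\Big(b_t+\frac1T\Big)L_t\Big],\\
|v(t)-\sigma_0^2-b_t^2z_t|&\le\frac CT\Big(b_t+\frac1T\Big)\frac1K\sum_jJ_j^2 .
\end{aligned}
\label{eq:lag}
\end{equation}
The event $\mathcal E=\{K^{-1}\sum_jJ_j^2\le2\}$ has probability tending to one. On it the variances are bounded, so $\phi$ is Lipschitz. As $y_t$ and $L_t$ have bounded moments, Eq.~\eqref{eq:slaved} follows.

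\section{S3. Comparison with the reference neuron}

We prove Lemma~\ref{lem:comp}. Recall that $A=\sqrt{\epsilon T}$, $T^{-1/4}\le\epsilon\to0$ and $K\ge T^2$.

\subsection{Regular inputs}

Let $\mathcal R$ be the event that $\mathcal E$ holds, that $|Y|\le A/4$, and that for all $t\in W$
\[
|y_t-Y|\le\frac A2,\qquad\frac1K\sum_jV_j(t)^2\le2\epsilon,\qquad L_t\le T^{3/4},\qquad|z_t-\bar z_t|\le\frac{C'}{\sqrt T}.
\]
For a given $t$, the first bound fails with probability at most $2e^{-cT/\epsilon}$. This follows from Eq.~\eqref{eq:mgf} with $\delta=C\epsilon$ and $\lambda$ a small multiple of $A/\epsilon^2\le T^{7/8}$. The second and third bounds fail with probability at most $2e^{-cT^{3/2}}$, by Hoeffding's inequality and by the exponential moment of $L_t$.

For the fourth, note that with probability tending to one, $K^{-1}\sum J_j^4\le C$ and $|K^{-1}\sum J_j^2-1|\le T^{-1/2}$. Given such $J_j$, Hoeffding's inequality bounds the failure probability by $2e^{-2C_0T}$ if $C'$ is large. A union bound over $W$ now gives $P(\mathcal R)\to1$.

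\subsection{Regular noise}

We claim that, for noise in a suitable set $\mathcal N$, every reference neuron satisfies
\begin{equation}
b(\tilde r(t))\ge cT^{-1/2}\qquad(t\in W).
\label{eq:floor}
\end{equation}
If $b(0)>0$ there is nothing to prove. Otherwise $cr\le b(r)\le Cr$, so there is a constant $\lambda_0>0$ such that the reference rate is at least $\lambda_0$ whenever $\tilde r\le2/A$.

Put $\ell=\lceil\frac T2\log(1/\epsilon)\rceil$. Let $\mathcal N$ be the set of sequences for which any $\ell$ consecutive times in $W$ include at least $T$ values not exceeding $\lambda_0$. Since $\ell/T\to\infty$, its complement has probability at most $e^{C_0T-c\ell}\to0$.

Suppose that $\tilde U\in\mathcal N$ and $\tilde r(t)<T^{-1/2}$. In one step a trace is multiplied by at least $e^{-1/T}$. Hence $\tilde r\le2/A$ at the preceding $\ell$ times, all of which lie in $W$ because $\tilde r(t_0)=1$. The neuron therefore spikes at least $T$ times in this period. This gives $\tilde r(t)\ge e^{-\ell/T}\ge\sqrt\epsilon/2>T^{-1/2}$, a contradiction. Equation~\eqref{eq:floor} follows.

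\subsection{Preservation of order}

Consider a time at which $|r(t)-\tilde r(t)|\le1/T$, and write $\tilde b=b(\tilde r(t))$. Then $b_t=\tilde b+O(1/T)$, and $A/T=o(\tilde b)$ by Eq.~\eqref{eq:floor}. On $\mathcal R$, Eq.~\eqref{eq:lag} gives, uniformly,
\[
\mu(t)=\mu_0+\tilde b\,(y_t+o(1)),\qquad v(t)=\sigma_0^2+\tilde b^2\bar z_t+O(\tilde b\,T^{-1/2}).
\]
If $|u_t-y_t|\ge\eta$, the mean inputs of the two neurons differ by at least $\eta\tilde b/2$, and their variances by at most $C\tilde bT^{-1/2}$. On the segment joining the two pairs $(\mu,v)$ we have $|\mu|\le CA$, so $\phi_v\le CA\phi_\mu$ by Eq.~\eqref{eq:phibounds}. Since $AT^{-1/2}\to0$, the difference in the means dominates. The reference rate minus the true rate thus has the sign of $u_t-y_t$.

For (i), we show by induction that $r-\tilde r\le1/T$ from time $t'$ on. If $r(t)\le\tilde r(t)$, one step creates a difference of at most $1/T$. If $0<r(t)-\tilde r(t)\le1/T$, the rates are ordered and the noise is shared. The root can then spike only if the reference neuron does, so the difference does not increase. Exchanging the two neurons gives (ii). \qed

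\section{S4. Convergence for an increasing response curve}

We prove Theorem~\ref{thm:settle}. In this section the constants do not depend on $g\le1$.

\subsection{A uniform restoring force}

We claim that there are $\gamma,z_1>0$ such that, for all $y\in\mathbb R$ and $z\in[0,z_1]$, the equation $F(r,y,z)=r$ has a unique root $\Phi=\Phi(y,z)$, and
\begin{equation}
(r-\Phi)\big(r-F(r,y,z)\big)\ge\gamma(r-\Phi)^2\qquad(0\le r\le2).
\label{eq:restore}
\end{equation}
We have $\partial_rF=b'(r)\,[\,y\phi_\mu+2b(r)z\phi_v\,]$. The term containing $z$ is at most $1/4$ in absolute value if $z_1$ is small. By Eq.~\eqref{eq:phibounds}, the other term tends to zero as $|y|\to\infty$, uniformly where $b$ is bounded below. There are three cases.

\begin{itemize}
\item For large negative $y$, we get $\partial_rF\le1/2$ for all $r$. Indeed, if $b(0)=0$, then $b'y\phi_\mu\le0$ near $r=0$.
\item For large positive $y$, let $r_1=\phi(\mu_0,\sigma_0^2)/2$. Then $F-r\ge r_1$ on $[0,r_1]$ and $\partial_rF\le1/2$ on $[r_1,2]$.
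\item For bounded $y$ and $z=0$, the identity $\Upsilon_0'=(1-\partial_rF)/\partial_yF$ shows that the root is unique and has $\partial_rF<1$. By compactness, this persists uniformly for small $z$.
\end{itemize}
Each case yields Eq.~\eqref{eq:restore}.

Since $F$ is Lipschitz in $(y,z)$, Eq.~\eqref{eq:restore} shows that $\Phi$ is Lipschitz too. For small $g$ we have $z_*\le z_1$, and Eq.~\eqref{eq:mf} is a fixed-point equation for $(\sqrt q,z)$ with Lipschitz constant $Cg<1$. It therefore has a unique solution.

\subsection{Contraction of the dynamics}

Take $g$ so small that $z_t\le z_1$ on $\mathcal E$. Put
\[
\delta_s=\sup_{t,t'\ge s-1}\big(\|\nu(t)-\nu(t')\|+\|r(t)-r(t')\|\big).
\]
Below, $o(1)$ refers to $T,K\to\infty$ and is uniform in time and in $\pi_0$. Let $\Phi_s=\Phi(y_s,\min(z_s,z_1))$. For $t\ge s$, define
\[
e_t=(r(t)-\Phi_s)\mathbf 1_{\mathcal E},\qquad\Delta_t=|\nu(t)-F(r(t),y_s,z_s)|\,\mathbf 1_{\mathcal E}.
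\]
Expanding the fourth moments of sums of independent variables gives $\|y_t-y_s\|_4+\|z_t-z_s\|_4\le Cg\delta_s+o(1)$. By Eq.~\eqref{eq:slaved}, $\|\Delta_t\|_4$ obeys the same bound. Equation~\eqref{eq:restore} and Young's inequality give
\[
\E e_{t+1}^4=\E e_t^4+\frac4T\E\big[e_t^3(\nu(t)-r(t))\big]+O(T^{-2})\le\Big(1-\frac\gamma T\Big)\E e_t^4+\frac CT\E\Delta_t^4+\frac C{T^2}.
\]
Hence $\limsup_t\|e_t\|_4\le Cg\delta_s+o(1)$. On $\mathcal E$ we also have $|\nu(t)-\Phi_s|\le\Delta_t+C(1+|y_s|)|e_t|$, so that
\begin{equation}
\limsup_{t\to\infty}\big(\|\nu(t)-\Phi_s\|+\|r(t)-\Phi_s\|\big)\le Cg\delta_s+o(1).
\label{eq:contr}
\end{equation}
Letting $s\to\infty$ gives $\delta_\infty\le2Cg\delta_\infty+o(1)$, and so $\delta_\infty=o(1)$ for small $g$. Together with Eq.~\eqref{eq:contr}, this proves the displayed assertion of the theorem. It also shows that $\nu(s)$, $\nu(s-1)$ and $r(s)$ are within $o(1)$ of $\Phi_s$ in $L^2$ for large $s$.

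By the central limit theorem for $y_s$ and the law of large numbers for $z_s$, every limiting law of $\nu(s)$ satisfies Eq.~\eqref{eq:mf}. Uniqueness completes the proof. \qed

\section{S5. Drift of the traces and weights}

We prove Corollary~\ref{cor}, with $C_1=C_0+1$. All limits are along sequences with $T\to\infty$ and $K\ge T^2$.

\subsection{The traces change}

Suppose that $\|r(t)-r(s)\|\to0$ uniformly on $[s,s+e^{C_1T}]$. Equation~\eqref{eq:slaved} and the Lipschitz bounds on $F$ give, for $t,t'$ in this window,
\[
\|\nu(t)-\nu(t')\|\le Cg\,\|\nu(t-1)-\nu(t'-1)\|+o(1),
\]
with $C$ independent of $g\le1$. If $Cg<1$, iteration gives $\|\nu(t)-\nu(t')\|\to0$ uniformly for $t,t'\ge s+T$ in the window. This contradicts Theorem~\ref{thm:drift}. We can therefore choose $t$ in the window with $\|r(t)-r(s)\|\ge c$.

\subsection{The change is not a rescaling}

We claim that, for $t\ge s\ge T^3$, the support of any limiting law of $(r(s),r(t))$ contains $(0,0)$ and $(\bar\nu,\bar\nu)$.

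The mean inputs are tight, so $P(\nu(k)<\delta)\to0$ as $\delta\to0$, uniformly in $k\ge0$. Equation~\eqref{eq:trace} then gives $\E r(k)\ge c$ for $k\ge T$. These two facts imply $\E X_j(k)\ge c$ for $k\ge T$. For a large constant $B$, consider the events
\[
\mathcal A_\pm=\mathcal E\cap\Big\{\pm K^{-1/2}\sum_jJ_j\ge B\Big\}.
\]
Their probabilities are bounded below, by the central limit theorem. Given the $J_j$ in $\mathcal A_\pm$, the variable $\pm y_k$ has mean at least $cB$ and variance at most $C$, for each $k\ge T$.

On $\mathcal A_+$, Eqs.~\eqref{eq:slaved} and \eqref{eq:trace} show that $r(k)\ge\phi(\mu_0,\sigma_0^2)/2$ for each $k\ge2T^2$, with conditional probability close to one when $B$ is large. A second application shows that $\nu(k)$, and then $r(k)$ for $k\ge3T^2$, is close to $\bar\nu$ in the same sense.

On $\mathcal A_-$, fix $\eta>0$. For large $B$, the event that both $r(k)$ and $\nu(k)$ exceed $\eta$ has conditional probability at most $\eta^2$. The quantity $h_k=\E[(r(k)-\eta)_+^2\mid\mathcal A_-]$ thus satisfies
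\[
h_{k+1}\le(1-2/T)\,h_k+2\eta^2/T+C/T^2 ,
\]
and so $h_k\le\eta^2+o(1)$ for $k\ge2T^2$. Letting $B\to\infty$ and $\eta\to0$ proves the claim.

If $\mathrm{Corr}(r(t),r(s))\to1$, the limiting law lies on a line. By the claim this line is the diagonal, contradicting $\|r(t)-r(s)\|\ge c$.

Finally, suppose that $\E\sum_j(w_j(t)-w_j(s))^2\to0$. Insert Eq.~\eqref{eq:w}, expand the square, and apply the law of large numbers to the sums over $j$. In the limit,
\[
a(x')\,b(\rho')=a(x)\,b(\rho)
\]
for all points $(x,x')$ and $(\rho,\rho')$ of the support. Choosing $\rho=\rho'=\bar\nu$ gives $a(x')=a(x)$. If $a$ is strictly increasing, the law again lies on the diagonal, a contradiction. \qed

\end{document}
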